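\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}} \def\bI{\mathbf{I}}
\def\bO{\mathbf{O}} \def\bU{\mathbf{U}} \def\bV{\mathbf{V}} \def\bW{\mathbf{W}}
\def\bX{\mathbf{X}} \def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}} \def\by{\mathbf{y}}
\def\one{\mathbf{1}} \def\zero{\mathbf{0}}

\begin{document}

\title{The Optimal Noise Level for Pure Differential Privacy\\ under Matrix Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplying a noisy data matrix by a secret random orthogonal matrix is known to reduce the Gaussian noise needed for $(\e,\delta)$-differential privacy (DP). We ask whether the mask is of any use when $\delta=0$. Gaussian noise is then inadmissible, and Laplace noise gains nothing from the mask. We show that the answer is nevertheless yes. Suppose that each of $n$ individuals with $p$ bounded attributes adds Gaussian noise, replaced with a tiny probability by multivariate $t$ noise. Once $n$ exceeds a constant multiple of $p\ln(2p)$, the masked release is $\e$-DP with noise variance $(1+o(1))\sqrt p/\e$, whereas order $p/\e^2$ is needed without the mask. The order $\sqrt p/\e$ is optimal among all additive noise distributions and all orthogonal masks. For independently added noise, the leading constant $1$ is also optimal as $p\to\infty$. Smaller families of masks do worse: signed permutations need variance of order $\min\{p/\e^2,p^{3/2}/\e\}$, and masks that preserve the sample mean give no reduction at all.
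\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} limits how much one individual can change the distribution of a published output. Its original, pure form bounds the change in the probability of every event by a factor $e^\e$. The relaxed $(\e,\delta)$ form tolerates an additional error $\delta$. A simple way to publish an entire data set under either guarantee is to have every individual add noise to their own record, but the noise required is large.

Random orthogonal matrix masking~\cite{TFT} multiplies the data matrix on the left by a secret orthogonal matrix. This preserves the sample second moments, and it can be carried out without a party who sees all the records~\cite{WCBZ,DMW}. Ding, Wu, Miao and Chen~\cite{DWMC} combined masking with Gaussian noise. For $n$ records with $p$ attributes, they gave a variance sufficient for $(\e,\delta)$-DP that tends to $(3\sqrt p+1)/\e$ as $n$ grows. Nghiem, Ding and Wu~\cite{NDW} developed inference from such data. Pierquin et al.~\cite{PBTB}, motivated by synthetic data, recently bounded the Fisher information and R\'enyi divergences for the Gram matrix of a Gaussian mechanism, which carries the same information as the masked release. All these results concern Gaussian noise, and none of them gives pure DP.

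There are reasons to doubt that a mask can help when $\delta=0$. Random shuffling of the records is a special orthogonal mask. It strongly amplifies $(\e,\delta)$-DP~\cite{EFMRTT,BBGN}, but Balcer and Cheu~\cite{BC} proved that it cannot amplify pure DP when each individual sends one message. The known ways around this obstacle change the protocol. One can shuffle many messages per individual~\cite{GGKMPV}, or let a trusted party randomize an $(\e,\delta)$-DP output before releasing it~\cite{LWMW}. To our knowledge, it has not been asked whether one noisy record per individual, followed by an orthogonal mask, can give pure DP with less noise than the unmasked scheme.

In this paper we answer this question and determine the optimal variance. For $n\ge 10^4p\ln(2p+4)$, masking lowers it from order $p/\e^2$ to order $\sqrt p/\e$, with leading constant tending to $1$ as $p$ grows. Thus $\delta=0$ is attainable with less than a third of the variance that the bound of~\cite{DWMC} asks for when $\delta>0$. The optimal noise is Gaussian apart from a rare heavy-tailed component. Mixing in a rare, widely spread component is a familiar device~\cite{BBGN,LWMW}, as is $t$ noise for pure DP~\cite{BS}. The main work here is to show that, conditionally on \emph{any} released matrix, a minority of heavy-tailed rows account for whatever is unusually large in it, so that the other rows still protect each other.

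\section{Mathematical Setup for Releasing a Masked Data Set under Pure Differential Privacy}

We use the data model of~\cite{DWMC}. The raw data form an $n\times p$ matrix $\bX$ with rows $x_1,\dots,x_n\in[-1,1]^p$. Individual rows are treated as column vectors. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm.

\begin{definition}
Data sets $\bX$ and $\bX'$ are neighbors when they agree outside one row and $\|\bX-\bX'\|\le1$. A release $\bY$ is $\e$-DP when $P_{\bX}[\bY\in\mathcal S]\le e^\e P_{\bX'}[\bY\in\mathcal S]$ for all neighbors and all measurable sets $\mathcal S$.
\end{definition}

All releases in this paper have the form
\begin{equation}\label{eq:release}
\bY=\bA(\bX+\bC).
\end{equation}
The orthogonal $n\times n$ mask $\bA$ and the $n\times p$ noise $\bC$ are independent and secret, and their distributions do not depend on $\bX$.

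\begin{definition}
The \emph{noise level} is $v=E\|\bC\|^2/(np)$, which for centered noise is the average variance of an entry. The noise is \emph{local} if the rows of $\bC$ are independent.
\end{definition}

We compare four settings. The first two are named as in~\cite{DWMC}.
\begin{itemize}
\item[(A)] No mask: $\bA=\bI$.
\item[(B)] Full mask: $\bA$ has the uniform distribution $\mu$ on the orthogonal group.
\item[(M)] Mean-preserving mask: $\bA$ has any distribution with $\bA\one=\one$, where $\one$ is the all-ones vector. This covers shuffling, and also the masks used in~\cite{NDW}.
\item[(S)] Signed shuffle: $\bA$ is a uniformly random signed permutation matrix.
\end{itemize}
Let $v_A,v_B,v_M,v_S$ be the infimum of the noise level over all local noise for which \eqref{eq:release} is $\e$-DP in the corresponding setting.

Two lemmas, proved in Appendix~\ref{app:setup}, underlie the lower bounds. The first reduces the problem to one row. It adapts the product argument of~\cite[Claim 4.2]{BC}.

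\begin{lemma}\label{lem:row}
Suppose that \eqref{eq:release} is $\e$-DP and the noise is local. Let $G:\R^p\to(0,\infty)$ be bounded and continuous, and suppose that the product $\prod_iG(z_i)$ over the rows of a matrix $\bZ$ is unchanged when $\bZ$ is replaced by $\bA\bZ$. Then every row $c$ of $\bC$ satisfies
\[
EG(x'+c)\le e^{\e\lceil\|x-x'\|\rceil}\,EG(x+c)\qquad\text{for all }x,x'\in[-1,1]^p.
\]
\end{lemma}

\begin{lemma}\label{lem:signs}
Let $c$ be a random vector in $\R^N$ with $E\|c\|^2\le Nv$, and let $\xi$ be independent of $c$ and uniform on $\{-1,1\}^N$. If $\lambda>0$ and $\lambda t^2\le1$, then
\[
Ee^{-\lambda\|c+t\xi\|^2/2}\le e^{-N\lambda t^2(1-\lambda v)/2}\,Ee^{-\lambda\|c\|^2/2}.
\]
\end{lemma}

\section{Main Analysis Results}

We begin with the settings that serve as baselines and then turn to the full mask. The four theorems of this section are proved in Section~\ref{sec:proofs}.

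\subsection{Noise level for $\e$-DP under settings (A), (M) and (S)}

\begin{theorem}\label{thm:AM}
Local noise gives $\e$-DP under setting (M) if and only if it does so under setting (A). For $\e\le1/4$ and every $n$,
\[
\frac{p}{256\,\e^2}\le v_A=v_M\le\frac{p+1}{\e^2}.
\]
\end{theorem}

The order of $v_A$ is standard, and the upper bound comes from the spherical Laplace density proportional to $e^{-\e\|c\|}$; see~\cite{HT}. The first assertion extends the obstacle of~\cite{BC}, for additive noise, from permutations to all mean-preserving masks. Random signs do not preserve the mean. They help, but only when $\e$ is small compared with $1/\sqrt p$.

\begin{theorem}\label{thm:S}
For $\e\le1/4$ and every $n$, the ratio of $v_S$ to $\min\{p/\e^2,\ p^{3/2}/\e\}$ lies between two positive absolute constants.
\end{theorem}

\subsection{Noise level for $\e$-DP under setting (B)}

If the noise rows are independent with common density $f$, then under setting (B) the release has density
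\begin{equation}\label{eq:density}
p_{\bX}(\by)=\int\prod_{i=1}^nf(z_i-x_i)\,d\mu(\bA),\qquad\text{where $z_1,\dots,z_n$ are the rows of }\bZ=\bA^T\by.
\end{equation}
This formula rules out the two usual choices of noise (see Appendix~\ref{app:usual}).

\begin{lemma}\label{lem:usual}
If $f$ is the $N(0,\sigma^2\bI)$ density, then the release in setting (B) is not $\e$-DP for any finite $\e$. If $f(c)\propto e^{-\mathcal N(c)}$ for a norm $\mathcal N$, then the smallest valid $\e$ is the same under settings (A) and (B).
\end{lemma}

We use a mixture instead. Put
\[
a=2p+4,\qquad \eta=a^{-12p},\qquad H(c)=\bigl(1+\|c\|^2/a^2\bigr)^{-a/2}.
\]
Let $\phi$ be the standard Gaussian density on $\R^p$, and let $h$ be the probability density proportional to $H$. Then $h$ is the density of $a$ times a standard Gaussian vector divided by the square root of an independent $\chi^2_{p+4}$ variable. It is a multivariate $t$ density with covariance matrix $2a\bI$. Each individual independently adds $\sigma$ times a draw from
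\begin{equation}\label{eq:mixture}
(1-\eta)\phi+\eta h .
\end{equation}
The noise level is at most $(1+2a\eta)\sigma^2$. Here $2a\eta<10^{-8}$ for every $p$, and $2a\eta\to0$ as $p\to\infty$.

\begin{theorem}\label{thm:upper}
Let $\e\le1$ and $n\ge10^4p\ln(2p+4)$. Under setting (B), the noise \eqref{eq:mixture} with
\[
\sigma^2=\frac{\sqrt p}{\e}
\]
gives $\e$-DP. More generally, for any $n\ge36(p+1)$ it suffices to take $\sigma^2=(2\kappa-1)\sqrt p/\e$, where $\kappa=\max\{1,\ 10^4p\ln(2p+4)/n\}$.
\end{theorem}

No other noise and no other orthogonal mask can do substantially better, however large the sample is.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, let $\bA$ have any distribution on the orthogonal group, and suppose that \eqref{eq:release} is $\e$-DP.
\begin{itemize}
\item[(i)] If $\e\le1/4$, then $v\ge\sqrt p/(12\e)$. The noise need not be local.
\item[(ii)] There is a sequence $r_p\to0$, depending only on $p$, such that $v\ge(1-r_p)\sqrt p/\e$ whenever $\e\le1$ and the noise is local.
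\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the optimal noise level.

\begin{cor}\label{cor:sharp}
Let $n\ge10^4p\ln(2p+4)$. Then $1/12\le\e v_B/\sqrt p\le1+10^{-8}$ for all $p$ and all $\e\le1/4$. Moreover
\[
v_B=(1+o(1))\frac{\sqrt p}{\e}\qquad\text{as }p\to\infty,
\]
uniformly over such $n$ and over $0<\e\le1$.
\end{cor}

\section{Discussion of the Consequences for Data Release}

The full mask divides the optimal variance by a factor of order $\sqrt p/\e$. The gain therefore grows with the number of attributes as well as with the strictness of the privacy requirement. At a fixed $\e\le1/4$, settings (A), (M) and (S) all need variance of order $p$, while setting (B) needs only order $\sqrt p$. Table~\ref{tab} gives numerical values.

\begin{table}[ht]
\centering
\caption{Sufficient noise standard deviations for large $n$. The last two columns require $n\ge18{,}000$ for $p=1$, $n\ge132{,}000$ for $p=5$, and $n\ge757{,}000$ for $p=20$.}
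\label{tab}
\smallskip
\begin{tabular}{lrrrrr}
\hline
 & & (A), $\delta=0$ & (B), $\delta>0$ & (B), $\delta=0$ & Ratio (A)/(B)\\
$\e$ & $p$ & Laplace & \cite{DWMC}, $n\to\infty$ & Theorem~\ref{thm:upper} & at $\delta=0$\\
\hline
0.1 & 1 & 14.1 & 6.3 & 3.2 & 4.5\\
 & 5 & 24.5 & 8.8 & 4.7 & 5.2\\
 & 20 & 45.8 & 12.0 & 6.7 & 6.9\\
0.01 & 1 & 141.4 & 20.0 & 10.0 & 14.1\\
 & 5 & 244.9 & 27.8 & 15.0 & 16.4\\
 & 20 & 458.3 & 38.0 & 21.1 & 21.7\\
0.001 & 1 & 1414.2 & 63.2 & 31.6 & 44.7\\
 & 5 & 2449.5 & 87.8 & 47.3 & 51.8\\
 & 20 & 4582.6 & 120.1 & 66.9 & 68.5\\
\hline
\end{tabular}
\end{table}

Ding et al.~\cite{DWMC} asked whether the dependence of their bound on $p$ is intrinsic. Our results do not say that their bound is tight for a fixed $\delta>0$. They show that the order $\sqrt p/\e$ is exactly the cost of the stronger guarantee $\delta=0$.

The analysis of the released data changes very little. The release can be coupled to agree with the Gaussian release of the same $\sigma$ outside an event of probability at most $n\eta$. The matrix $\bY^T\bY/n-v\bI$ is unbiased for $\bX^T\bX/n$. The fourth moments of the coordinates of \eqref{eq:mixture} are bounded by an absolute constant, so each entry has standard error $O(\sqrt p/(\e\sqrt n))$ when $\kappa=1$. With spherical Laplace noise the same estimator has standard error of order $p/(\e^2\sqrt n)$.

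Theorem~\ref{thm:AM} carries a practical warning. Requiring $\bA\one=\one$ is convenient for fitting an intercept, but it removes the entire benefit of masking for pure DP. One can instead append a column of ones to $\bX$ and perturb it like any other attribute.

The results have some limitations. The constant $10^4$ has not been optimized. Some condition on $n$ is necessary, because settings (B) and (S) coincide when $n=1$, but we do not determine $v_B$ throughout the range $1\ll n\ll p\ln p$. The lower bounds concern additive noise as in \eqref{eq:release}. They do not restrict a trusted curator, or protocols in which the records are re-encoded before they are perturbed.

\section{Proofs of Main Theorems}\label{sec:proofs}

We treat the two theorems on setting (B) first. The following facts about $h$ are verified in Appendix~\ref{app:h}. Write $\phi_0=\phi(0)$.

\begin{lemma}\label{lem:h}
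The function $\ln H$ is $\frac12$-Lipschitz, $\phi\le\phi_0H$, and $a^{-p}\phi_0H\le h\le\phi_0H$. Moreover, for all $z,x\in\R^p$,
\begin{equation}\label{eq:flip}
\bigl\|\nabla_x\ln[h(z-x)+h(-z-x)]\bigr\|\le\|x\|/2.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}: the sufficient noise level in setting (B)}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Divide the data and the release by $\sigma\ge1$. The noise density $f$ is then \eqref{eq:mixture}, and the rows still satisfy $\|x_i\|\le\sqrt p$. We will show that for all such $\bX$ and \emph{every} $\by$,
\begin{equation}\label{eq:goal}
\|\nabla_{x_1}\ln p_{\bX}(\by)\|\le(2\kappa-1)\|x_1\|.
\end{equation}
In the original units, this bounds the gradient by $(2\kappa-1)\sqrt p/\sigma^2=\e$. The same holds for every row by symmetry. Integrating along the segment between two neighbors then proves the theorem.

\medskip\noindent\emph{Step 1: conditioning on the release.}
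Let $I\subseteq\{1,\dots,n\}$ be the set of rows whose noise is drawn from $h$. Put $\bZ=\bA^T\by$ and $c_i=z_i-x_i$. Let $P_\by$ be the conditional law of $(I,\bA)$ given $\bY=\by$. With respect to counting measure times $\mu$, its density is
\begin{equation}\label{eq:post}
\frac1{p_{\bX}(\by)}\prod_{i\in I}\eta h(c_i)\prod_{i\notin I}(1-\eta)\phi(c_i).
\end{equation}
We write $E_\by[\,\cdot\,;D]$ for the integral over an event $D$ under this law. With $g=-\nabla\ln h$, differentiation of \eqref{eq:density} gives
\begin{equation}\label{eq:score}
\nabla_{x_1}\ln p_{\bX}(\by)=E_\by[z_1-x_1;\,1\notin I]+E_\by[g(c_1);\,1\in I].
\end{equation}
Let $\rho=P_\by(1\notin I)$. Changing the sign of $z_1$ preserves $\mu$. Hence, given $I\ni1$ and given $\bZ$ up to that sign, the conditional mean of $g(c_1)$ is the gradient in \eqref{eq:flip}. Therefore
\begin{equation}\label{eq:heavypart}
\|E_\by[g(c_1);\,1\in I]\|\le\tfrac12(1-\rho)\|x_1\|.
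\end{equation}

\medskip\noindent\emph{Step 2: averaging over rotations of the Gaussian rows.}
This step applies the subspace averaging of~\cite[Section 5.3]{DWMC} to the rows outside $I$. Fix $I\not\ni1$ and put $q=\max\{1,\,n-|I|-p\}$. By a dimension count, there is an $n\times q$ matrix $\bU$, depending only on $I$ and $\bX$, with the following properties. Its columns are orthonormal and vanish on $I$. The first column is the coordinate vector $e_1$, and the others are orthogonal to all columns of $\bX$. Put
\[
\bZ_+=\bU^T\bZ,\qquad s=\|\bZ_+\|_{op}.
\]
An orthogonal $q\times q$ matrix $\bO$ acts on $\bZ$ by $\bZ\mapsto(\bI-\bU\bU^T+\bU\bO\bU^T)\bZ$. This action preserves $\mu$, the rows in $I$, the sum $\sum_{i\notin I}\|z_i\|^2$, and the matrix $\bZ_+^T\bZ_+$. It replaces $z_1$ by $\bZ_+^Tb$, where $b=\bO^Te_1$. Since $\bU^T\bX=e_1x_1^T$, it changes $\sum_{i\notin I}z_i\cdot x_i$ by exactly $(\bZ_+^Tb-z_1)\cdot x_1$.

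Let $\mathcal F$ record $I$ and the orbit of $\bZ$ under this action. By \eqref{eq:post}, given $\mathcal F$ the row $z_1$ is distributed as $\bZ_+^Tb$. Here $\bZ_+$ is computed at any fixed point of the orbit, and $b$ has density proportional to $\exp(b\cdot\bZ_+x_1)$ on the unit sphere of $\R^q$.

Let $E_b$ denote expectation under the \emph{uniform} distribution on that sphere. We have $E_bb_1^{2j+2}=\frac{2j+1}{q+2j}E_bb_1^{2j}$. Comparing power series gives
\[
0\le E_b[b_1e^{tb_1}]\le\frac tq\,E_be^{tb_1}\qquad(t\ge0),
\]
as in~\cite[Lemma 5.2]{DWMC}. So the conditional mean of $b$ is $\bZ_+x_1$ times a scalar in $[0,1/q]$. It follows that
\begin{equation}\label{eq:B}
E_\by[z_1\mid\mathcal F]=\bB x_1,\qquad\text{with $\bB$ symmetric and }\ \zero\preceq\bB\preceq\frac{s^2}{q}\bI.
\end{equation}
It remains to show that $s^2/q$ is rarely large under $P_\by$. For purely Gaussian noise this fails when $\by$ is large.

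\medskip\noindent\emph{Step 3: $s$ is rarely large.}
Adding the index $1$ to $I$ multiplies \eqref{eq:post} by $\eta h(c_1)/[(1-\eta)\phi(c_1)]$. Hence, whatever $\by$ is,
\begin{equation}\label{eq:switch}
E_\by\Bigl[\frac{h(c_1)}{\phi(c_1)};\,1\notin I\Bigr]=\frac{1-\eta}{\eta}P_\by(1\in I)\le\frac1\eta.
\end{equation}
We bound the left side from below on the $\mathcal F$-measurable event
\[
D=\bigl\{1\notin I,\ \ s^2>\max\{3q/2,\ \kappa n/2\}\bigr\}.
\]
On $D$ we have $s^2>5000\,p\ln a>8950\,p$. Lemma~\ref{lem:h} gives $h(c)/\phi(c)\ge a^{-p}e^{\|c\|^2/2-\|c\|/2}$. We also have
\[
\tfrac12\|c_1\|^2+z_1\cdot x_1\ge\tfrac12\|z_1\|^2,\qquad \|c_1\|\le s+\sqrt p\le2s\sqrt p,\qquad z_1\cdot x_1\le s\sqrt p .
\]
By the conditional law found in Step 2, on $D$,
\[
E_\by\Bigl[\frac{h(c_1)}{\phi(c_1)}\Bigm|\mathcal F\Bigr]
\ge a^{-p}e^{-2s\sqrt p}\,E_be^{\|\bZ_+^Tb\|^2/2}
\ge a^{-p}e^{-2s\sqrt p}\,E_be^{s^2b_1^2/2}.
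\]
Let $\omega_q$ be the volume of the unit ball of $\R^q$. The sphere has area $q\omega_q\le2q\omega_{q-1}$. Each of the two caps forming $\{b_1^2\ge1/3\}$ has at least the area of its base, which is $\omega_{q-1}(2/3)^{(q-1)/2}$. So this set has uniform probability at least $q^{-1}(2/3)^{q/2}$, and this is trivially true for $q=1$ as well. Since $q\le2s^2/3$ on $D$ and $\frac16-\frac13\ln\frac32>0.031$,
\[
E_be^{s^2b_1^2/2}\ge s^{-2}e^{0.031s^2}.
\]
The lower bound on $s^2$ gives
\[
2s\sqrt p\le0.022s^2,\qquad13p\ln a\le0.003s^2,\qquad\ln(4s^4)\le0.003s^2.
\]
Thus the conditional expectation is at least $4s^2a^{12p}=4s^2/\eta$ on $D$. Now \eqref{eq:switch} yields
\begin{equation}\label{eq:D}
E_\by[s^2;D]\le1/4.
\end{equation}

\medskip\noindent\emph{Step 4: $q$ is rarely small.}
We need the following lemma, which is proved immediately after the theorem.

\begin{lemma}\label{lem:few}
If $n\ge36(p+1)$ and $\|x_i\|\le\sqrt p$ for all $i$, then $P_\by(|I|>n/2)\le e^{-n}$ for every $\by$.
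\end{lemma}

Suppose that $1\notin I$ and that $D$ fails. If $|I|\le n/2$, then $q\ge n/3$, so $s^2/q\le3\kappa/2$. If $|I|>n/2$, we still have $s^2/q\le\kappa n/2$. Hence the positive semidefinite matrix $\bar\bB=E_\by[\bB;\,1\notin I]$ satisfies
\[
\|\bar\bB\|_{op}\le\frac{3\kappa}2\rho+\frac{\kappa n}2e^{-n}+\frac14\le\frac{\kappa(3\rho+1)}2 .
\]
The first term of \eqref{eq:score} equals $(\bar\bB-\rho\bI)x_1$. Together with \eqref{eq:heavypart}, this bounds the norm of \eqref{eq:score} by $\|x_1\|$ times
\[
\max\Bigl\{\rho,\ \frac{\kappa(3\rho+1)}2-\rho\Bigr\}+\frac{1-\rho}2
=\max\Bigl\{\frac{1+\rho}2,\ 1+\frac{(\kappa-1)(3\rho+1)}2\Bigr\}\le2\kappa-1.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
The idea is that $k=p+1$ heavy-tailed rows can explain any $\by$ nearly as well as $n$ of them can. The loss does not depend on $\by$, and it is outweighed by the factor $\eta$ paid for each further heavy-tailed row. In this proof, $P$ and $E$ refer to $\bZ=\bA^T\by$ with $\bA\sim\mu$.

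\medskip\noindent\emph{A representation of $\bZ$.}
Put $\bW=\by^T\by$. Then $\bZ$ is distributed as $\mathbf Q\bW^{1/2}$, where $\mathbf Q$ is uniform among $n\times p$ matrices with orthonormal columns. Let $\bZ_1$ consist of the first $k$ rows of $\bZ$, and let $\bZ_2=\mathbf Q_2\bW^{1/2}$ consist of the others.

We use the following classical fact~\cite[Chapter 7]{Eaton}. If $p\le m\le n-p$, then an $m\times p$ block $\mathbf Q_2$ of a uniform orthogonal $n\times n$ matrix has Lebesgue density proportional to $\det(\bI-\mathbf Q_2^T\mathbf Q_2)^{(n-m-p-1)/2}$ on $\{\|\mathbf Q_2\|_{op}<1\}$. For $m=n-k$ the exponent is zero. So $\mathbf Q_2$ is \emph{uniform} on the unit ball of the operator norm.

By invariance under rotations of the first $k$ rows, we may write $\bZ_1=\bV\bW_1^{1/2}$. Here $\bW_1=\bW-\bZ_2^T\bZ_2$, and $\bV$ is independent of $\bZ_2$ and uniform among $k\times p$ matrices with orthonormal columns. Let $\tilde z_1,\dots,\tilde z_k$ be the rows of $\bV\bW^{1/2}$. They are independent of $\bZ_2$. Since $\bW^{1/2}\succeq\bW_1^{1/2}$, we have $\mathrm{tr}(\bW^{1/2}\bW_1^{1/2})\ge\mathrm{tr}\,\bW_1$. This gives a case of the Powers--St{\o}rmer inequality,
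\[
\|\bW^{1/2}-\bW_1^{1/2}\|^2\le\mathrm{tr}(\bW-\bW_1)=\|\bZ_2\|^2 .
\]
With $r=\max_{j>k}\|z_j\|$, the Cauchy--Schwarz inequality and $k\le n/36$ give
\begin{equation}\label{eq:close}
\sum_{i\le k}\|z_i-\tilde z_i\|\le\sqrt{kn}\,r\le nr/6.
\end{equation}
Define the positive numbers $F=E\prod_{i\le k}H(\tilde z_i)$ and $P_0=P(r\le1)$. They depend on $\by$, but they will cancel.

\medskip\noindent\emph{A lower bound on $p_{\bX}(\by)$.}
Keep only the contribution of $I=\{1,\dots,k\}$ and of the event $r\le1$. For $j>k$ we then have $\phi(z_j-x_j)\ge\phi_0e^{-2p}$. For $i\le k$, Lemma~\ref{lem:h} gives $h(z_i-x_i)\ge\phi_0a^{-p}e^{-2p}e^{-\|z_i-\tilde z_i\|/2}H(\tilde z_i)$. By \eqref{eq:close}, independence, and $1-\eta\ge1/2$,
\begin{equation}\label{eq:plower}
p_{\bX}(\by)\ge\eta^k\,2^{-n}\phi_0^n\,a^{-pk}\,e^{-2np-n/12}\,FP_0 .
\end{equation}

\medskip\noindent\emph{An upper bound on the contribution of large sets $I$.}
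By Lemma~\ref{lem:h}, both $\phi(z_i-x_i)$ and $h(z_i-x_i)$ are at most $\phi_0e^{p/2}H(z_i)$. Thus
\begin{equation}\label{eq:pupper}
p_{\bX}(\by)\,P_\by(|I|>n/2)\le2^n\eta^{n/2}\phi_0^ne^{np/2}\,E\prod_{i=1}^nH(z_i).
\end{equation}
The rows of $\bZ$ are exchangeable. At the cost of a factor $\binom nk\le2^n$, we may therefore restrict the last expectation to the event that $\|z_i\|\ge r$ for all $i\le k$. On that event, the triangle inequality in $\R^{p+1}$ and \eqref{eq:close} give
\[
\prod_{i\le k}\frac{H(z_i)}{H(\tilde z_i)}\le\prod_{i\le k}\Bigl(1+\frac{\|z_i-\tilde z_i\|}{\sqrt{a^2+r^2}}\Bigr)^{a}\le e^{an/6}\le e^{np}.
\]
Consequently
\begin{equation}\label{eq:J}
E\prod_{i=1}^nH(z_i)\le2^ne^{np}\,F\;E\prod_{j>k}H(z_j).
\end{equation}

Let $t_j\ge1$ for $j>k$. Dividing each row of $\mathbf Q_2$ by the corresponding $t_j$ maps the operator norm ball into itself and multiplies volume by $\prod_jt_j^{-p}$. Because $\mathbf Q_2$ is uniform,
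\[
P(\|z_j\|\le t_j\text{ for all }j>k)\le P_0\prod_{j>k}t_j^p .
\]
Take independent Pareto variables $T_j\ge a$, independent of $\bZ$, with $P(T_j\ge t)=(t/a)^{-a}$ for $t\ge a$. For fixed $z$ we have $H(z)=P(T_j^2\ge a^2+\|z\|^2)\le P(T_j\ge\|z\|)$. Also $ET_j^p=a^p\cdot a/(a-p)\le2a^p$. Conditioning on the $T_j$ gives
\begin{equation}\label{eq:double}
E\prod_{j>k}H(z_j)\le(2a^p)^nP_0 .
\end{equation}

\medskip\noindent\emph{Conclusion.}
Combining \eqref{eq:plower}--\eqref{eq:double},
\[
P_\by(|I|>n/2)\le\eta^{n/2-k}\,a^{p(n+k)}\,16^ne^{7np/2+n/12}.
\]
Since $a\ge6$, the last two factors have product at most $e^{6.4np}\le a^{3.6np}$. Using $k\le n/36$ and $\eta=a^{-12p}$, the right side is at most $a^{(-17/3+37/36+3.6)np}\le a^{-np}\le e^{-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: the necessary noise level for any mask}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
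We may assume $v<\infty$. The release determines $\|\bY\|=\|\bX+\bC\|$. Any matrix $\bX$ of signs can be reached from $\zero$ in $n\lceil\sqrt p\,\rceil$ steps between neighbors. Hence
\[
Ee^{-\lambda\|\bC\|^2/2}\le e^{\e n\lceil\sqrt p\,\rceil}Ee^{-\lambda\|\bX+\bC\|^2/2}.
\]
Average over the signs and apply Lemma~\ref{lem:signs} with $N=np$ and $t=1$. This gives $p\lambda(1-\lambda v)\le2\e\lceil\sqrt p\,\rceil$ for $0<\lambda\le1$. The choice $\lambda=4\e\lceil\sqrt p\,\rceil/p\le1$ yields $\lambda v\ge1/2$. Since $\lceil\sqrt p\,\rceil\le\frac32\sqrt p$, we get $v\ge\sqrt p/(12\e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We test the release along a random direction, in which the noise behaves as if it were Gaussian. A weak penalty on a random set of coordinates prevents a few large noise coordinates from spoiling this behavior.

Fix $0<\gamma<1/30$ and put $\sigma^2=(1-13\gamma)\sqrt p/\e$. It suffices to show that $v\le\sigma^2$ is impossible when $p$ is large in terms of $\gamma$ alone. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $p\to\infty$ and are uniform in everything except $\gamma$.

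If $v\le\sigma^2$, some noise row has the form $\sigma c$ with $E\|c\|^2\le p$. In this proof and the next, $c_1,\dots,c_p$ denote the coordinates of $c$. Let $u$ have independent coordinates, equal to $0$ with probability $\gamma$ and to each of $\pm1$ with probability $(1-\gamma)/2$. Define
\[
G_u(z)=\exp\Bigl(-\frac\gamma2\sum_ju_j^2z_j^2-\frac{(u\cdot z)^2}{2\gamma p}\Bigr),\qquad
m_c(t)=E_uG_u\Bigl(c+\frac{t\,u}{\sqrt p}\Bigr),\qquad M(t)=E_c\,m_c(t).
\]
Since $\ln G_u$ is a quadratic form, the function $z\mapsto G_u(z/\sigma)$ satisfies the hypothesis of Lemma~\ref{lem:row} for every orthogonal mask. Apply that lemma to $x=u$ and $x'=(1-\gamma)u$, and average over $u$. With $t_0=\sqrt p/\sigma$, we obtain
\begin{equation}\label{eq:Mupper}
\ln\frac{M((1-\gamma)t_0)}{M(t_0)}\le\e(\gamma\sqrt p+1),\qquad\text{where }\ t_0^2=\frac{\e\sqrt p}{1-13\gamma}\le2\sqrt p .
\end{equation}

To estimate the left side, put
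\[
\psi_j=\gamma+(1-\gamma)e^{-\gamma c_j^2/2},\qquad k_j=1-\frac\gamma{\psi_j},\qquad K=\frac1p\sum_jk_j,\qquad V=\frac1p\sum_jk_jc_j^2,
\]
\[
\alpha_c=\gamma(K-\gamma V)+\frac{(K-\gamma V)^2}{V+\gamma}.
\]
We have $0\le K\le1$ and $0\le V\le\gamma^{-2}$, so $\alpha_c=O(1)$. The next lemma is proved after the theorem.

\begin{lemma}\label{lem:gauss}
Uniformly over $c\in\R^p$ and $0\le t\le2p^{1/4}$,
\begin{align}
\ln m_c(t)&=\textstyle\sum_j\ln\psi_j-\alpha_ct^2/2+O(1),\label{eq:coarse}\\
\ln m_c(t)&=\ln m_c(0)-(\alpha_c+o(1))\,t^2/2.\label{eq:fine}
\end{align}
\end{lemma}

Let $\tilde P$ be the law of $c$ reweighted by $m_c(t_0)/M(t_0)$, and let $\Phi=-\frac1p\sum_j\ln\psi_j$. By \eqref{eq:coarse}, $m_c(t_0)=e^{-p\Phi+O(\sqrt p)}$. Since $\psi_j\ge e^{-\gamma c_j^2/2}$, Jensen's inequality gives $Ee^{-p\Phi}\ge e^{-\gamma p/2}$. Therefore
\[
\tilde P\bigl(\Phi>\gamma(1+\gamma)/2\bigr)\le e^{-\gamma^2p/2+O(\sqrt p)}=o(1).
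\]

Suppose that $\Phi\le\gamma(1+\gamma)/2$. The function $\chi(w)=-\ln(\gamma+(1-\gamma)e^{-w})$ is concave and vanishes at $0$. At $w_j=\gamma c_j^2/2$, its value is $-\ln\psi_j$ and its derivative is $k_j$. Hence $k_jw_j\le\chi(w_j)$, which gives $V\le2\Phi/\gamma\le1+\gamma$. Since $0\le\chi\le\ln(1/\gamma)$, we also have $1-k_j=\gamma e^{\chi(w_j)}\le\gamma+\chi(w_j)$, which gives $K\ge1-2\gamma$. It follows that $K-\gamma V\ge1-4\gamma$, and
\[
\alpha_c\ge\frac{(1-4\gamma)^2}{1+2\gamma}\ge1-10\gamma .
\]
Thus $\tilde E\alpha_c\ge1-10\gamma-o(1)$. By Jensen's inequality and \eqref{eq:fine},
\[
\ln\frac{M((1-\gamma)t_0)}{M(t_0)}\ge\tilde E\ln\frac{m_c((1-\gamma)t_0)}{m_c(t_0)}\ge\bigl[(1-10\gamma)(1-\gamma/2)-o(1)\bigr]\gamma t_0^2 .
\]
Comparison with \eqref{eq:Mupper} gives $(1-10\gamma)(1-\gamma/2)\le1-13\gamma+o(1)$, which is false for large $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
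Put $\tau=t/\sqrt p$, $\zeta_j=u_jc_j+u_j^2\tau$ and $T=\sum_j\zeta_j/\sqrt p$. Then
\[
m_c(t)=E_u\exp\Bigl(-\frac\gamma2\sum_j\zeta_j^2-\frac{T^2}{2\gamma}\Bigr).
\]
Consider the entire functions
\[
f_j(\tau,\theta)=E_ue^{-\gamma\zeta_j^2/2+\theta\zeta_j}
=\gamma+(1-\gamma)e^{-\gamma c_j^2/2}\,e^{\theta\tau-\gamma\tau^2/2}\cosh\bigl(c_j(\theta-\gamma\tau)\bigr).
\]
They are bounded on the unit polydisc of $\mathbb C^2$, uniformly in $c_j$, and $f_j(0,0)=\psi_j\ge\gamma$. So $\ln(f_j/\psi_j)$ is holomorphic and uniformly bounded on a smaller polydisc that depends only on $\gamma$. It is also invariant under $(\tau,\theta)\mapsto(-\tau,-\theta)$, so its Taylor series has no terms of odd degree. For $|t|+|b|=O(p^{1/4})$, we conclude that
\begin{equation}\label{eq:L}
L(t,b):=\sum_j\ln\frac{f_j(t/\sqrt p,\,b/\sqrt p)}{\psi_j}=Q(t,b)+O\Bigl(\frac{(|t|+|b|)^4}p\Bigr),
\end{equation}
where $Q(t,b)=K(bt-\gamma t^2/2)+V(b-\gamma t)^2/2$. In the same range, $\partial_bL=\partial_bQ+o(1)$ and $\partial_b^2L=O(1)$.

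For real $t$ and $b$, we have $-T^2/(2\gamma)=bT+\gamma b^2/2-(T+\gamma b)^2/(2\gamma)$. Hence
\[
\frac{m_c(t)}{\prod_j\psi_j}=e^{L(t,b)+\gamma b^2/2}\;E_{t,b}\,e^{-(T+\gamma b)^2/(2\gamma)},
\]
where $E_{t,b}$ refers to the law of $u$ reweighted by $\exp(-\gamma\sum_j\zeta_j^2/2+bT)$. Under this law, $T$ has mean $\partial_bL$ and variance $\partial_b^2L$. Choose $b=-(K-\gamma V)t/(V+\gamma)=O(t)$. Then $\partial_bQ+\gamma b=0$ and $Q+\gamma b^2/2=-\alpha_ct^2/2$. It follows that $E_{t,b}(T+\gamma b)^2=O(1)$. By Jensen's inequality, the last expectation in the display lies between $e^{-O(1)}$ and $1$. This proves \eqref{eq:coarse}.

Now put $d_c(t)=\ln(m_c(t)/m_c(0))+\alpha_ct^2/2$, and fix $R\ge1$. By \eqref{eq:coarse}, $|d_c(t)|/t^2=O(R^{-2})$ for $R\le t\le2p^{1/4}$. Since $R$ is arbitrary, \eqref{eq:fine} will follow if $d_c(t)/t^2\to0$ uniformly in $c$ and in complex $|t|\le R$.

For $\omega\sim N(0,1/\gamma)$ we have $e^{-T^2/(2\gamma)}=E_\omega e^{i\omega T}$, also for complex $T$. Thus
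\[
\frac{m_c(t)}{\prod_j\psi_j}=E_\omega\prod_j\frac{f_j(t/\sqrt p,\,i\omega/\sqrt p)}{\psi_j}.
\]
Take absolute values inside the expectation that defines $f_j$. This shows that the product has modulus at most $\exp(L(\mathrm{Re}\,t,0)+\gamma R^2/2+R|\omega|)$. The contribution of large $|\omega|$ is therefore uniformly small, and \eqref{eq:L} applies for bounded $\omega$. Uniformly in $c$ and $|t|\le R$, we get
\[
\frac{m_c(t)}{\prod_j\psi_j}=E_\omega e^{Q(t,i\omega)}+o(1)=\sqrt{\frac{\gamma}{V+\gamma}}\;e^{-\alpha_ct^2/2}+o(1).
\]
The main term is bounded away from zero on this disc. So for large $p$, the function $d_c$ is holomorphic there, and it tends to zero uniformly. It vanishes at $0$, and it is even because $u$ is symmetric and $G_{-u}=G_u$. The maximum principle applied to $d_c(t)/t^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:AM} in settings (A) and (M)}

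\begin{proof}[Proof of Theorem~\ref{thm:AM}]
Masking is post-processing, so privacy under (A) implies privacy under (M). Conversely, suppose that the release is $\e$-DP under (M). Since $\bA\one=\one$, we have $\|\bA\bZ-\one w^T\|=\|\bZ-\one w^T\|$ for every $w\in\R^p$. So Lemma~\ref{lem:row} applies to $G(z)=e^{-\lambda\|z-w\|^2/2}$ for all $w$ and all $\lambda>0$. Let $\|x-x'\|\le1$. The lemma says that, after convolution with $N(0,\bI/\lambda)$, the density of $x'+c$ is everywhere at most $e^\e$ times that of $x+c$. Integrate against a nonnegative bounded continuous function and let $\lambda\to\infty$. The law of $x'+c$ is then at most $e^\e$ times the law of $x+c$. Since the rows are independent, this is $\e$-DP under (A).

The density proportional to $e^{-\e\|c\|}$ gives $\e$-DP and has $E\|c\|^2=p(p+1)/\e^2$. This proves the upper bound.

For the lower bound, we may assume $0<v<\infty$. Take a row with $E\|c\|^2\le pv$. The cube contains the unit ball, so translating $c$ by any vector of norm at most $1$ changes its law by a factor of at most $e^\e$. By iteration, translation by any $w$ changes it by a factor of at most $e^{\e(\|w\|+1)}$. Lemma~\ref{lem:signs} with $N=p$, $\lambda=1/(4v)$ and $t=2\sqrt v$ now gives $3p/8\le\e(2\sqrt{pv}+1)$. Since $\e\le p/4$, we obtain $v\ge p/(256\e^2)$.
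\end{proof}

\subsection{Proof of Theorem~\ref{thm:S} in setting (S)}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
A signed shuffle flips the signs of the rows independently and then permutes them. By \eqref{eq:flip}, noise equal to $\sigma$ times a draw from $h$ gives $\e$-DP when $\sigma^2=\sqrt p/(2\e)$. Its noise level is $(2p+4)\sqrt p/\e$. Together with $v_S\le v_A$, this proves the upper bound.

For the lower bound, take a row with $E\|c\|^2\le pv$, where $0<v<\infty$. Put $\theta=1/(4\sqrt v)$ and $\lambda=4\theta^2$. Let $\xi$ be uniform on $\{-1,1\}^p$ and independent of $c$. Define the even convex function
\[
\ell(b)=\ln E\,e^{-\lambda\|c\|^2/2+b\,\xi\cdot c}.
\]
Apply Lemma~\ref{lem:row} to the even function $G(z)=e^{-\lambda\|z\|^2/2}\cosh(\theta\,\xi\cdot z)$, with $x'=\xi$ and $x=0$. Averaging over $\xi$ gives
\[
\tfrac12e^{-\lambda p/2}\bigl[e^{\theta p+\ell(\theta-\lambda)}+e^{-\theta p+\ell(\theta+\lambda)}\bigr]\le e^{2\e\sqrt p+\ell(\theta)}.
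\]
By convexity, the left side is at least $e^{-\lambda p/2+\ell(\theta)}\cosh(\theta p-\lambda\ell'(\theta))$. The inequality $\cosh x\le e^{x^2/2}$ gives $\ell(2\theta)\le0$, and Jensen's inequality gives $\ell(\theta)\ge-\lambda pv/2$. Hence $\ell'(\theta)\le\lambda pv/(2\theta)$, and so $\lambda\ell'(\theta)\le\theta p/2$. We obtain
\[
\ln\cosh\frac p{8\sqrt v}-\frac p{8v}\le2\e\sqrt p .
\]

Suppose that $p\ge108^2$. Theorem~\ref{thm:lower}(i) then gives $v\ge36$. Use $\ln\cosh x\ge\frac13\min\{x^2,x\}$ for $x\ge0$. Since $p\ge48$ and $v\ge36$, the term $p/(8v)$ is at most half of this lower bound. Therefore
\[
\min\Bigl\{\frac{p^2}{384\,v},\ \frac p{48\sqrt v}\Bigr\}\le2\e\sqrt p,
\]
which is the required bound. For $p<108^2$, the required bound follows directly from Theorem~\ref{thm:lower}(i).
\end{proof}

\appendix
\section{Proofs of technical results}

\subsection{Proofs of Lemmas~\ref{lem:row} and~\ref{lem:signs}}\label{app:setup}

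\begin{proof}[Proof of Lemma~\ref{lem:row}]
Pure DP bounds the ratio of the expectations of any nonnegative function of $\bY$. By invariance and independence, the product of $G$ over the rows of $\bY$ has expectation $\prod_iEG(x_i+c_i)$, where the $c_i$ are the noise rows. All these factors are positive and finite. Move one row from $x$ to $x'$ in $\lceil\|x-x'\|\rceil$ steps along the segment joining them, and cancel the other factors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $\Lambda(\lambda)=\ln Ee^{-\lambda\|c\|^2/2}$. Average over $\xi$ and use $\cosh x\le e^{x^2/2}$ to get
\[
\ln Ee^{-\lambda\|c+t\xi\|^2/2}\le-N\lambda t^2/2+\Lambda(\lambda-\lambda^2t^2).
\]
The function $\Lambda$ is convex on $[0,\infty)$, and its right derivative at $0$ is at least $-Nv/2$. Hence $\Lambda(\lambda-\lambda^2t^2)\le\Lambda(\lambda)+\lambda^2t^2Nv/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:usual}}\label{app:usual}

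\begin{proof}
In both cases the densities \eqref{eq:density} are positive and continuous. So $\e$-DP bounds their ratio at every $\by$. Let $\bX'$ have first row $\Delta$, with $\|\Delta\|=1$, and all other rows zero. For Gaussian noise,
\[
p_{\bX'}(\by)/p_{\zero}(\by)=e^{-1/(2\sigma^2)}E_be^{b\cdot\by\Delta/\sigma^2},
\]
where $b$ is uniform on the unit sphere of $\R^n$. This is unbounded in $\by$. For $f\propto e^{-\mathcal N}$, both settings give $\e_0$-DP with $\e_0=\max_{\|\Delta\|=1}\mathcal N(\Delta)$. In both settings $p_{\zero}(\zero)/p_{\bX'}(\zero)=e^{\mathcal N(\Delta)}$, so $\e_0$ cannot be lowered.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:h}}\label{app:h}

\begin{proof}
We have $g(c)=-\nabla\ln H(c)=ac/(a^2+\|c\|^2)$, so $\|g\|\le1/2$. The Jacobian of $g$ is
\[
\frac a{a^2+\|c\|^2}\Bigl(\bI-\frac{2cc^T}{a^2+\|c\|^2}\Bigr),
\]
which has operator norm at most $1/a\le1/6$. Next, $H(c)\ge e^{-\|c\|^2/(2a)}\ge\phi(c)/\phi_0$. Integrating this inequality gives $h(0)\le\phi_0$. On the other hand,
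\[
h(0)=\frac{\Gamma(p+2)}{\Gamma(p/2+2)\,(\pi a^2)^{p/2}}\ge a^{-p}\phi_0 .
\]
Finally, $h$ is even, so the gradient in \eqref{eq:flip} equals
\[
\frac{g(z-x)-g(z+x)}2+\tanh\Bigl(\frac12\ln\frac{h(z-x)}{h(z+x)}\Bigr)\frac{g(z-x)+g(z+x)}2 .
\]
The first term has norm at most $\|x\|/6$. The hyperbolic tangent is at most $\|x\|/2$ in absolute value, so the second term has norm at most $\|x\|/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} V.~Balcer and A.~Cheu. Separating local \& shuffled differential privacy via histograms. In \emph{Information-Theoretic Cryptography}, 2020. arXiv:1911.06879.

\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019. arXiv:1903.02837.

\bibitem{BS} M.~Bun and T.~Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. In \emph{NeurIPS}, 2019.

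\bibitem{DMW} A.~A. Ding, G.~Miao and S.~S. Wu. On the privacy and utility properties of triple matrix-masking. \emph{Journal of Privacy and Confidentiality}, 10(2), 2020.

\bibitem{DWMC} A.~A. Ding, S.~S. Wu, G.~Miao and S.~Chen. Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211, 2022.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 2006.

\bibitem{Eaton} M.~L. Eaton. \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, 1989.

\bibitem{EFMRTT} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar and A.~Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. In \emph{SODA}, 2019. arXiv:1811.12469.

\bibitem{GGKMPV} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh and A.~Velingker. Pure differentially private summation from anonymous messages. In \emph{Information-Theoretic Cryptography}, 2020.

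\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{LWMW} Y.~Lin, E.~Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

\bibitem{NDW} L.~H. Nghiem, A.~A. Ding and S.~S. Wu. Logistic regression model for differentially-private matrix masking data. arXiv:2412.15520, 2024.

\bibitem{PBTB} C.~Pierquin, A.~Bellet, M.~Tommasi and M.~Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.

\bibitem{TFT} D.~Ting, S.~E. Fienberg and M.~Trottini. Random orthogonal matrix masking methodology for microdata release. \emph{International Journal of Information and Computer Security}, 2(1), 2008.

\bibitem{WCBZ} S.~S. Wu, S.~Chen, D.~Burr and L.~Zhang. A new data collection technique for preserving privacy. \emph{Journal of Privacy and Confidentiality}, 7(3), 2017.

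\end{thebibliography}

\end{document}
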